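\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\biboptions{authoryear}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{var}

\begin{document}

\begin{frontmatter}

\title{A short proof of the variance theorem behind the random shift test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The random shift test with variance correction relies on a theorem of Mrkvi\v cka, Dvo\v r\'ak, Gonz\'alez and Mateu. It concerns two independent stationary random fields with positive variances and non-negative autocovariances of finite range, observed at points which have a bounded number of neighbors within that range. The theorem gives the leading term of the variance of the sample covariance and shows that its order is $1/n$.

We prove the theorem, with the same constants, without computing this variance. One counting bound is applied to the two fields and to their product, and the triangle inequality finishes the argument. For non-negative autocovariances of unbounded range, the same proof works if one sample mean has variance $O(1/n)$ and the other has variance tending to zero.
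\end{abstract}

\begin{keyword}
Independence \sep Random field \sep Random shift \sep Sample covariance \sep Variance correction

\MSC[2010] 62G10 \sep 60G60
\end{keyword}

\end{frontmatter}

\section{Introduction}

This paper deals with the variability of the sample covariance of two independent random fields, each observed once at the same $n$ locations. The question arises when independence is tested by shifting one field against the other \citep{Lotwick1982,Upton1985}. \citet{Mrkvicka2021} proposed to discard the data shifted out of the window and to compensate by rescaling the test statistic. Their recommended scaling is based on their Theorem~1, by which the variance of the sample covariance has order $1/n$ for non-negative autocovariances of finite range and observation points of bounded local density. The correction has since been used for marks and covariates of point patterns \citep{Dvorak2022} and in spatial regression \citep{Wi2026}.

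The original proof starts from the exact variance. The covariance of two mean-corrected observations has four terms for each field, so multiplication produces sixteen double sums. One is the leading term, and the other fifteen must be shown to be negligible. The exact variance can also be written as the trace of a product of centered covariance matrices, as in the work on the modified $t$-test \citep{Clifford1989,Dutilleul1993}. This collects the terms more efficiently, but the trace still has to be expanded and the correction terms estimated. More recently, \citet{Wi2026} obtained a central limit theorem for the statistic without mean correction, in a random design and under mixing and higher moment conditions. For the order of the variance they refer to \citet{Mrkvicka2021}. We know of no other proof of that theorem.

Our proof avoids the exact variance by working with the standard deviation. The sample covariance is a function of three sums, taken over the first field, the second field and their product. All three fields satisfy the same covariance assumptions, so one bound covers all three sums. The entire effect of the mean correction is then a single product of two independent variables, which the triangle inequality removes.

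The ingredients are classical. The sum of products of autocovariances goes back to \citet{Bartlett1935} for time series, and appears in \citet{Richardson1981} for lattice processes. Separating the terms that contain sample means and showing them to be negligible in probability is a standard step in limit theorems for sample autocovariances, see \citet[Section~7.3]{Brockwell1991}. \citet[Section~4.2]{Wi2026} likewise note that centering does not affect their limit law. Our contribution is the observation that, for independent fields, this step can be carried out in $L^2$ with second moments only, and that it then gives the whole theorem.

Section~\ref{sec:methods} recalls the variance correction, proves the theorem and extends it to autocovariances of unbounded range. Two examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:discussion} compares the proofs.

\section{Description of methods}\label{sec:methods}

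Let $\Phi$ and $\Psi$ be real stationary random fields on $\mathbb{R}^d$ with finite second moments, and let $x_1,x_2,\ldots$ be non-random observation points. For a field $Z$ we denote the autocovariance function by $C_Z$ and put
\begin{align*}
  S_n(Z)=\sum_{i=1}^n Z(x_i), \qquad \bar Z_n=S_n(Z)/n.
\end{align*}
For $n\geq 2$ the sample covariance is
\begin{align*}
  s_n=\frac{1}{n-1}\sum_{i=1}^n\bigl(\Phi(x_i)-\bar\Phi_n\bigr)\bigl(\Psi(x_i)-\bar\Psi_n\bigr).
\end{align*}
We also write
\begin{align*}
  \sigma=\sqrt{C_\Phi(0)C_\Psi(0)}, \qquad
  Q_n=\sum_{i=1}^n\sum_{j=1}^n C_\Phi(x_i-x_j)\,C_\Psi(x_i-x_j).
\end{align*}
The Euclidean norm is $|\cdot|$, and $\|U\|=(\E U^2)^{1/2}$ is the $L^2$ norm of a random variable~$U$.

\subsection{Variance correction}

Suppose that the fields are observed in a window $W$. When $\Psi$ is shifted by a vector $v$, the sample covariance can use only the $n_v$ observation points in $W\cap(W+v)$. The method RS$_{count}$ of \citet{Mrkvicka2021} centers the values obtained from different shifts and multiplies them by $\sqrt{n_v}$ before ranking them in a Monte Carlo test. This factor is motivated by the order of $\var s_n$ under the null hypothesis.

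\subsection{Finite range case}

The following statement is Theorem~1 of \citet{Mrkvicka2021}, with the constants made explicit and the finite-sample bound \eqref{eq:sd} added.

\begin{theorem}\label{T1}
Suppose that $\Phi$ and $\Psi$ are independent, stationary and square integrable, and that $C_\Phi(h)$ and $C_\Psi(h)$ are non-negative for all $h$ and vanish for $|h|>R$, where $R>0$. Suppose also that, for every $i$, no more than $K$ indices $j\neq i$ satisfy $|x_i-x_j|\leq R$. Then for all $n\geq2$ we have $\E s_n=0$ and
\begin{align}\label{eq:sd}
  \Bigl|(n-1)\sqrt{\var s_n}-\sqrt{Q_n}\Bigr|\leq(K+1)\sigma .
\end{align}
As $n\to\infty$,
\begin{align}\label{eq:leading}
  \var s_n=\frac{Q_n}{(n-1)^2}+o(1/n),
\end{align}
and with $C_1=\sigma^2$ and $C_2=(K+1)\sigma^2$,
\begin{align}\label{eq:order}
  C_1\leq\liminf_{n\to\infty}\,(n\var s_n)\leq\limsup_{n\to\infty}\,(n\var s_n)\leq C_2 .
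\end{align}
In particular, $0<C_1\leq C_2<\infty$ if both fields have positive variance.
\end{theorem}

\begin{proof}
Adding constants to the fields does not change $s_n$, so let both have mean zero. By independence, the pointwise product $\Phi\Psi$ has mean zero and autocovariance $C_\Phi C_\Psi$. Thus for each $Z\in\{\Phi,\Psi,\Phi\Psi\}$ the terms of
\begin{align*}
  \|S_n(Z)\|^2=\sum_{i=1}^n\sum_{j=1}^n C_Z(x_i-x_j)
\end{align*}
lie in $[0,C_Z(0)]$. The $n$ diagonal terms equal $C_Z(0)$ and at most $(K+1)n$ terms are non-zero, so
\begin{align}\label{eq:count}
  n\,C_Z(0)\leq\|S_n(Z)\|^2\leq(K+1)\,n\,C_Z(0).
\end{align}

Now write the sample covariance in its usual computing form,
\begin{align}\label{eq:split}
  (n-1)s_n=S_n(\Phi\Psi)-\frac1n\,S_n(\Phi)S_n(\Psi).
\end{align}
The first term has mean zero and norm $\sqrt{Q_n}$. By independence, the second has mean zero and norm $\frac1n\|S_n(\Phi)\|\,\|S_n(\Psi)\|$, which is at most $(K+1)\sigma$ by \eqref{eq:count}. Hence $\E s_n=0$, and the triangle inequality gives \eqref{eq:sd}.

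For $Z=\Phi\Psi$, the bound \eqref{eq:count} reads $C_1n\leq Q_n\leq C_2n$. Therefore
\begin{align*}
  (n-1)^2\var s_n=\bigl(\sqrt{Q_n}+O(1)\bigr)^2=Q_n+O(\sqrt n),
\end{align*}
and both \eqref{eq:leading} and \eqref{eq:order} follow.
\end{proof}

\begin{remark}
Positivity of the two variances is implicit in the original assertion that $C_1>0$, where the same constant $C_1=C_\Phi(0)C_\Psi(0)$ is used. It cannot be omitted, since $\sigma=0$ forces $s_n=0$ almost surely.
\end{remark}

\begin{remark}\label{rem:sharp}
The proof gives the remainder $O(n^{-3/2})$ in \eqref{eq:leading}, which is more than the theorem requires. A full expansion of the variance gives $O(n^{-2})$, and this too can be read from \eqref{eq:split}. The two terms there have inner product
\begin{align*}
  \frac1n\sum_{i=1}^n\Bigl(\sum_{j=1}^n C_\Phi(x_i-x_j)\Bigr)\Bigl(\sum_{k=1}^n C_\Psi(x_i-x_k)\Bigr).
\end{align*}
This number and the squared norm of the second term both lie in $[0,(K+1)^2\sigma^2]$. Hence $|(n-1)^2\var s_n-Q_n|\leq2(K+1)^2\sigma^2$. For $K=0$ both numbers equal $\sigma^2$, so $(n-1)^2\var s_n-Q_n=-\sigma^2$ and the order $n^{-2}$ cannot be improved in general.
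\end{remark}

\subsection{Unbounded range case}

The constants $R$ and $K$ entered the proof only through the upper bound in \eqref{eq:count}. \citet[Remark~1]{Mrkvicka2021} point out that some further assumption is needed when the range is unbounded, and mention $\alpha$-mixing. The argument above shows that an assumption on the variances of the two sample means is enough.

\begin{theorem}\label{T2}
Suppose that $\Phi$ and $\Psi$ are independent, stationary and square integrable, with positive variances and non-negative autocovariance functions. Suppose also that, for some $M<\infty$,
\begin{align}\label{eq:means}
  \var\bar\Phi_n\leq M/n \ \text{ for all } n, \qquad \lim_{n\to\infty}\var\bar\Psi_n=0 .
\end{align}
Then $\E s_n=0$ for $n\geq2$, and \eqref{eq:leading} and \eqref{eq:order} hold with $C_1=\sigma^2$ and $C_2=M\,C_\Psi(0)$.
\end{theorem}

\begin{proof}
Center the fields as before. Since $C_\Phi\geq0$ and $0\leq C_\Psi\leq C_\Psi(0)$,
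\begin{align*}
  C_1n\leq Q_n\leq C_\Psi(0)\,\|S_n(\Phi)\|^2\leq C_2n .
\end{align*}
The two terms in \eqref{eq:split} have mean zero, and their norms are $\sqrt{Q_n}$ and $n\|\bar\Phi_n\|\,\|\bar\Psi_n\|=o(\sqrt n)$. So $\E s_n=0$, and by the triangle inequality
\begin{align*}
  (n-1)^2\var s_n=\bigl(\sqrt{Q_n}+o(\sqrt n)\bigr)^2=Q_n+o(n).
\end{align*}
This gives \eqref{eq:leading} and \eqref{eq:order}.
\end{proof}

\section{Examples}\label{sec:examples}

In both examples the fields are independent, and the observation points satisfy the condition of Theorem~\ref{T1} for some $R$ and $K$.

\subsection{Exponential autocovariance}

The simulations of \citet{Mrkvicka2021} use the model $C_\Phi(h)=C_\Psi(h)=\exp\{-|h|/s\}$ with $s>0$, whose range is unbounded. Fix $i$, put $a=R/\sqrt d$ and partition $\mathbb{R}^d$ into cubes of side $a$ centered at $x_i+az$, $z\in\mathbb{Z}^d$. Each cube has diameter $R$ and so contains at most $K+1$ observation points. Consequently
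\begin{align*}
  \sum_{j=1}^\infty C_\Phi(x_i-x_j)\leq(K+1)\sum_{z\in\mathbb{Z}^d}\exp\{(R-a|z|)/s\}=:M<\infty .
\end{align*}
As $M$ does not depend on $i$, both sample means have variance at most $M/n$, and Theorem~\ref{T2} applies.

\subsection{A spatially constant field}

Let $\Phi$ be as in the preceding example, and let $\Psi(u)=\xi$ for all $u$, where $\xi$ is standard normal. All assumptions of Theorem~\ref{T2} hold except that $\var\bar\Psi_n=1$. Here $s_n=0$ while $Q_n\geq n$, so \eqref{eq:leading} and the lower bound in \eqref{eq:order} fail. The second condition in \eqref{eq:means} therefore cannot simply be dropped.

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{T1} consists of the counting bound \eqref{eq:count}, the identity \eqref{eq:split} and the triangle inequality. The counting bound is already present in the original proof, where it controls the leading term. Here it controls the remainder as well, so the covariances of mean-corrected observations and the fifteen resulting error terms never appear. In contrast to the trace formula, no centered covariance matrix is formed and no cross term is evaluated. The cross term is needed only for the optional refinement in Remark~\ref{rem:sharp}.

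Like the original theorem, our results describe the first two moments of the sample covariance under independence. They do not assert that $n\var s_n$ converges, or that the random shift test is exact. Asymptotic exactness under further assumptions is studied by \citet{Wi2026}. The moment formulas for the cross $K$-function in \citet{Mrkvicka2021} are a separate application of the Campbell theorem and are not treated here.

\end{document}
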